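# The Price of Sequential Processing in Detection of Signals with Unknown Appearance and Disappearance Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential procedures for detecting transient signals are also run on stored data, where a detector is free to look ahead. We find how much is lost by not doing so when the signal duration is geometric. Starting from the maximin problem solved by the modified CUSUM procedure, we consider two relaxations: the detector may use future observations, and the worst pre-change history may be replaced by the average one. We prove that, at a given probability of detection, each relaxation asymptotically divides the minimal false alarm rate by the same explicit factor $K$, and the two together divide it by $K^2$. The result is uniform in the mean duration, so it covers every fixed probability of detection. We give procedures that attain all four optima. For long signals $K\le e$ in every model, and this bound is sharp. For long faint signals in Gaussian noise, $K$ tends to the exponential of Euler's constant.

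## I. Introduction

Many signals occupy only a stretch of the data. A target crosses a sensor's field of view, an intrusion starts and ends, or a satellite leaves a short streak on a telescope frame. An alarm is then useful only if it falls inside the signal, and one maximizes the probability of this event at a given level of false alarms.

Tartakovsky, Berenkov, Kolessa, and Nikiforov [1] observed that for a geometric duration the maximin version of this problem reduces to Poor's problem with an exponential penalty [2]. This leads to a modified CUSUM procedure. They then applied sequential detection to streaks in images, setting aside non-sequential testing on computational grounds. An image, however, is available all at once. What is the statistical cost of reading it sequentially?

In this paper, we compute this cost. Work on transient changes [3], [4], including the recent exact solution of an average criterion with a fixed window [5], optimizes over stopping times only. Work on retrospective detection of segments [6], [7] finds detection boundaries, which are too coarse to register a constant factor in the false alarm rate. For a persistent change in a Brownian drift, Euler's constant is known to separate the stationary and minimax delays [8], [9], but both of those criteria are sequential. To our knowledge, the retrospective optimum has not been determined, and its equality with a sequential optimum (Theorem 1) has not been noticed.

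The proofs use several known ideas: the weights of Moustakides [10] and Poor [2], the link between optimal stopping and the maximum of a random walk [11], and Goldie's renewal argument [12]. The closest probabilistic result is due to Enriquez, Sabot, and Zindy [13, Th. 2.2]. Motivated by random walks in random environment, they found the square of Kesten's constant in the tail of a two-sided exponential functional.

Section II introduces the model and four criteria. Section III presents the procedures and the main theorem. Section IV bounds the gain and evaluates it for faint streaks, and Section V concludes. The proofs are in the Appendix.

## II. The Signal Model and Four Optimality Criteria

Let $Y_n$, $n\in\mathbb Z$, be independent observations. Their density is $f$ for $\nu<n\le\nu+N$ and $g$ otherwise, where $f\ll g$. The point $\nu$ is unknown and nonrandom. The duration $N$ is geometric:
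$$\Pr(N=k)=\varrho q^{k-1},\qquad k\ge1,\quad q=1-\varrho .$$
Write $\bar{\mathsf P}_\nu$ for the resulting joint law. The symbols $\mathsf P$ and $\mathsf E$ always refer to the absence of a signal.

A *detection procedure* is a set of alarms $D\subset\mathbb Z$ that depends measurably on the observations and on an independent randomization. Let $\mathcal F_n$ be generated by the randomization and $\{Y_t\}_{t\le n}$. The class $\mathbb D_0$ of *sequential* procedures is defined by $\{n\in D\}\in\mathcal F_n$ for all $n$. The class $\mathbb D_1$ of *retrospective* procedures has no such restriction.

Put $\tau_\nu=\inf\{t\in D:t>\nu\}$. The signal is detected if it contains an alarm, that is, if $\tau_\nu\le\nu+N$. Define
$$\begin{aligned}
\mathsf{FAR}(D)&=\sup_n\mathsf P(n\in D),\\
\mathsf{PD}_0(D)&=\inf_\nu\operatorname*{ess\,inf}\bar{\mathsf P}_\nu(\tau_\nu\le\nu+N\mid\mathcal F_\nu),\\
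\mathsf{PD}_1(D)&=\inf_\nu\bar{\mathsf P}_\nu(\tau_\nu\le\nu+N).
\end{aligned}$$
Thus $\mathsf{PD}_0$ takes the worst history, as in [1], while $\mathsf{PD}_1$ averages over the history, as in [4], [5]. For $0<\beta<1$ and $i,j\in\{0,1\}$, the minimal false alarm rates are
$$a_{ij}(\beta)=\inf\{\mathsf{FAR}(D):D\in\mathbb D_j,\ \mathsf{PD}_i(D)\ge\beta\}.\tag{1}$$

**Remark 1.** Let $\gamma(\beta)$ be the supremum of $\mathsf E T$ over stopping times whose worst-case detection probability is at least $\beta$. Then $a_{00}=1/\gamma$.

Indeed, restart such a $T$ after each alarm, and force additional alarms on a randomly shifted grid of span $n$. Letting $n\to\infty$ gives $a_{00}\le1/\mathsf ET$. Conversely, a sequential $D$ with $\mathsf{PD}_0(D)\ge\beta$ has $\mathsf E[\tau_\ell-\ell\mid\mathcal F_\ell]\le\gamma$ for all $\ell$. Summing the gaps between alarms gives $n\le\gamma\,(1+n\,\mathsf{FAR}(D))$ for every $n$.

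So $a_{00}$ describes the problem of [1] under the average run length constraint, for which the modified CUSUM is optimal [2].

We assume throughout that $\Lambda_n=f(Y_n)/g(Y_n)$ satisfies the following condition.

**(C)** The law of $\log\Lambda_1$ under $f$ is nonlattice, and $1<\mathsf E[((1-\varrho_0)\Lambda_1)^{\bar\omega}]<\infty$ for some $\varrho_0\in(0,1)$ and $\bar\omega>1$.

For $0\le\varrho\le\varrho_0$, the equation $\mathsf E[(q\Lambda_1)^\omega]=1$ then has a unique root $\omega\in[1,\bar\omega)$. The root is continuous in $\varrho$ and equals $1$ only at $\varrho=0$. We write $\delta=\omega-1$.

## III. Asymptotically Optimal Detection Procedures

Let $\xi_n=q\Lambda_n$ and $\Pi_{s,t}=\xi_{s+1}\cdots\xi_t$, with $\Pi_{t,t}=1$. Introduce two statistics of the past and two of the future:
$$\begin{aligned}
W_0^L(t)&=\max_{t-L\le s<t}\Pi_{s,t},& W_1^L(t)&=\sum_{t-L\le s<t}\Pi_{s,t},\\
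Z_0(t)&=\max_{r\ge t}\Pi_{t,r},& Z_1(t)&=\sum_{r\ge t}\Pi_{t,r}.
\end{aligned}$$
Here $0\le L\le\infty$ and $W_i^0=0$. The first pair are window-limited modified CUSUM and Shiryaev–Roberts statistics.

The procedure $D_{ij}(n,c)\in\mathbb D_j$ uses the grid $n\mathbb Z$ with a uniform random shift. Take $L=n+\lfloor\sqrt n\rfloor$ if $i=0$, and $L=n$ if $i=1$. A grid point $t$ produces an alarm if and only if
$$W_i^L(t)\,Z_j(t)>c.\tag{2}$$
For $j=1$ the alarm is placed at $t$. For $j=0$ it is placed at the first $r\ge t$ with $W_i^L(t)\Pi_{t,r}>c$, which requires no look-ahead.

Put $Z_i=Z_i(0)$ and $S_i=\xi_1Z_i(1)$, so that $Z_0=\max(1,S_0)$ and $Z_1=1+S_1$. Define
$$d_i=\mathsf E[Z_i-S_i],\qquad H_i=\mathsf E[Z_i^\omega-S_i^\omega],\qquad K(\varrho)=\Big(\frac{d_0^{\,\omega}H_1}{H_0}\Big)^{1/\delta}.\tag{3}$$
Note that $d_1=1$, and that $d_i=\varrho\,\mathsf EZ_i$ for $\varrho>0$. Lemma 3 shows that $K$ extends to a positive continuous function on $[0,\varrho_0]$, with
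$$\log K(0)=\mathsf E[Z_1\log Z_1-S_1\log S_1]+\log d_0+d_0^{-1}\mathsf E[S_0\log S_0;\,S_0<1].\tag{4}$$

**Theorem 1.** *Assume (C), and let $\varrho^{-1}\log(1/\beta)\to\infty$. Then, uniformly in $0<\varrho\le\varrho_0$,*
$$a_{01}(\beta)\sim a_{10}(\beta)\sim\frac{a_{00}(\beta)}{K},\qquad a_{11}(\beta)\sim\frac{a_{00}(\beta)}{K^2}.\tag{5}$$
*Moreover,*
$$a_{00}(\beta)\sim\frac{\delta q d_0^2\beta}{\omega\varrho\,c},\qquad\text{where } c \text{ solves }\quad \mathsf E(Z_0-c)^+=\frac{qd_0^2\beta}{\omega\varrho H_0}.\tag{6}$$
*For every $\varepsilon>0$ there are $n\ge1$ and $u\in(0,1)$ such that $D_{ij}(n,\,u(K/d_0)^{i+j}c)$ eventually has $\mathsf{PD}_i\ge\beta$ and $\mathsf{FAR}\le(1+\varepsilon)a_{ij}(\beta)$.*

**Remark 2.** The first relation in (5) says that access to the whole future exactly compensates for an adversarial past. The reason is a symmetry in the converse bound of Lemma 1. Taking the worst history replaces a sum over appearance points by a maximum. Sequential processing does the same to the sum over disappearance points.

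**Remark 3.** The theorem covers a fixed $\beta$ with $\varrho\to0$, as well as a fixed $\varrho$ with $\beta\to0$. In the latter case, Lemma 4 shows that $a_{ij}$ is asymptotically proportional to $\beta^{\omega/\delta}$. At equal false alarm rates, each relaxation therefore multiplies the probability of detection by $K^{\delta/\omega}$.

**Remark 4.** Since $Z_1(t)=1+\xi_{t+1}Z_1(t+1)$, the retrospective procedures need one forward and one backward pass, with a bounded number of operations per sample.

## IV. The Size of the Gain and Application to Faint Streaks

A streak of constant intensity, read along its direction, is modeled by $g=\mathcal N(0,1)$ and $f=\mathcal N(\theta,1)$. Here (C) holds for every $\varrho_0$, and $\omega=1+2\theta^{-2}|\log q|$. For small $\varrho$, the quantity $2/\delta$ is close to the mean signal energy $\theta^2/\varrho$.

**Theorem 2.** *(i) Under (C), $1\le K(\varrho)\le\omega^{\omega/(\omega-1)}$ for $\varrho>0$, and $1\le K(0)\le e$. The constant $e$ cannot be reduced.*

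*(ii) In the Gaussian model, let $\theta\to0$ with $\omega\ge1$ fixed. Then*
$$K\to\omega\,\Gamma(\omega)^{-1/(\omega-1)}.\tag{7}$$
*For $\omega=1$ the limit is $e^{\gamma_{\rm E}}$, where $\gamma_{\rm E}=0.5772\ldots$ is Euler's constant.*

**Table I.** Limiting gains for faint Gaussian signals.

| $\omega$ | $1$ | $3/2$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|
| $K$ | $e^{\gamma_{\rm E}}$ | $6/\pi$ | $2$ | $3/\sqrt2$ | $e$ |
| $K^2$ | 3.17 | 3.65 | 4 | 4.5 | 7.39 |

In Table I the limit of Theorem 1 is taken first, and then $\theta\to0$. For long faint streaks, the best sequential procedure raises about 1.78 times as many false alarms as the best retrospective one, under either treatment of the history. Insisting on both sequential processing and the worst history costs a factor of about 3.17.

## V. Conclusion

For signals of geometric duration, we have found the asymptotically optimal retrospective procedures and their exact advantage over sequential ones. This advantage equals the advantage of the average history over the worst history. For long signals it is at most a factor $e$ in the false alarm rate, which gives quantitative support to the sequential scanning of images in [1]. Other duration laws and unknown intensities are not treated here.

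## Appendix

Below, $Z_j'$ is a copy of $Z_j$ independent of everything else. We write
$$\Psi_j(y)=\mathsf E[Z_j;Z_j>y],\qquad \Pi_n=\Pi_{0,n},\qquad W_i^\ell=W_i^\ell(\ell),\qquad V_\ell=W_0^\ell .$$
Constants $C$ do not depend on $\varrho$. We repeatedly use the inequality $\xi_{t+1}Z_j(t+1)\le Z_j(t)$. It implies that $\Pi_{\nu,t}Z_j(t)$ is nonincreasing in $t\ge\nu$.

The proof of Theorem 1 rests on five lemmas. The first two are nonasymptotic.

**Lemma 1.** *Let $\varrho,c>0$ and $B_{ij}(c)=\mathsf E[(Z_iZ_j'-c)^+-(S_iZ_j'-c)^+]$. Then $B_{01}=B_{10}$, and every $D\in\mathbb D_j$ satisfies*
$$(q/\varrho)\,d_id_j\,\mathsf{PD}_i(D)\le c\,\mathsf{FAR}(D)+B_{ij}(c).\tag{A.1}$$

*Proof.* The variable $S_iZ_j'$ has the law of $\xi Z_iZ_j'$ with three independent factors, and all means are finite. This gives the symmetry.

Put $Q_j(\nu)=\Pi_{\nu,\tau_\nu}Z_j(\tau_\nu)$, with $Q_j(\nu)=0$ if $\tau_\nu=\infty$. For $D\in\mathbb D_j$,
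$$\mathsf E[Q_j(\nu)\mid\mathcal F_\nu]=(q/\varrho)\,d_j\,\bar{\mathsf P}_\nu(\tau_\nu\le\nu+N\mid\mathcal F_\nu).\tag{A.2}$$
For $j=1$, this follows by changing measure for each value of $N$, since $Q_1(\nu)=\sum_{t\ge\tau_\nu}\Pi_{\nu,t}$. If $D$ is sequential, then on $\{\tau_\nu<\infty\}$ the observations after $\tau_\nu$ are independent of $\mathcal F_{\tau_\nu}$. Replacing $Z_1$ by $Z_0$ therefore multiplies the left side by $\mathsf EZ_0/\mathsf EZ_1=d_0$. This proves the case $j=0$.

Set $y_s=1$ if $i=1$, and $y_s=(1-W_0^\infty(s))^+$ if $i=0$. Then
$$W_i^\infty(s+1)=(W_i^\infty(s)+y_s)\,\xi_{s+1}.$$
The pair $(W_i^\infty(s),W_i^\infty(s)+y_s)$ is $\mathcal F_s$-measurable. By time reversal it has the law of $(S_i,Z_i)$. Define
$$x_0=0,\qquad x_{s+1}=(x_s+y_s)\,\xi_{s+1}\mathbf 1\{s+1\notin D\},$$
so that $x_s\le W_i^\infty(s)$. With $h(z)=(z-c)^+$, we have on every path
$$\mathbf 1\{s+1\in D\}\big[(x_s+y_s)\xi_{s+1}Z_j(s+1)-c\big]+h\big(x_{s+1}Z_j(s+1)\big)\le h\big((x_s+y_s)Z_j(s)\big).$$
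When $s+1\in D$, the product in the square brackets is the sum of $y_\nu Q_j(\nu)$ over all $\nu\ge0$ with $\tau_\nu=s+1$. Summing over $0\le s<n$ gives
$$\sum_{\nu=0}^{n-1}y_\nu Q_j(\nu)\mathbf 1\{\tau_\nu\le n\}-c\,|D\cap(0,n]|\le\sum_{s=0}^{n-1}\big[h((x_s+y_s)Z_j(s))-h(x_sZ_j(s))\big].$$

Since $h$ is convex, replacing $x_s$ by $W_i^\infty(s)$ can only increase each term on the right. Each term then has mean $B_{ij}(c)$. On the left, removing the indicators adds at most $\sum_{\nu=0}^{n-1}q^{n-\nu}\mathsf EZ_j$ to the mean, which is bounded in $n$. By (A.2), $\mathsf E[y_\nu Q_j(\nu)]\ge(q/\varrho)d_id_j\mathsf{PD}_i(D)$. Divide by $n$ and let $n\to\infty$. ∎

**Lemma 2.** *The procedure $D=D_{ij}(n,c)$ satisfies $\mathsf{FAR}(D)\le n^{-1}\mathsf P(W_i^LZ_j'>c)$ and*
$$(q/\varrho)\,d_j\,\mathsf{PD}_i(D)\ge\begin{cases}n^{-1}\mathsf E[W_1^n\,\Psi_j(c/W_1^n)],&i=1,\\[2pt] \displaystyle\min_{L-n<\ell\le L}\mathsf E[\Pi_\ell\,\Psi_j(c/V_\ell)],&i=0.\end{cases}$$

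*Proof.* Each $t$ lies on the grid with probability $1/n$. Sum over $t$ the probability that $t$ produces an alarm at a given position. By stationarity, this gives the first bound.

Let $t$ be the grid point with $L-n<t-\nu\le L$, and suppose that (2) holds. The resulting alarm $r$ satisfies $\Pi_{t,r}Z_j(r)=Z_j(t)$. For $j=1$ this is because $r=t$. For $j=0$ it is because the maximum is not reached before the first passage. Since $\tau_\nu\le r$,
$$Q_j(\nu)\ge\Pi_{\nu,t}Z_j(t)\,\mathbf 1\{W_i^L(t)Z_j(t)>c\}.$$
Now apply (A.2). For $i=1$, average over $t-\nu$, which is uniform on $\{1,\dots,n\}$. For $i=0$, bound $W_0^L(t)$ below by $W_0^{t-\nu}(t)$, which involves only observations after $\nu$. ∎

To obtain uniformity in $\varrho$, introduce on $(0,\infty)$
$$\sigma_i(dx)=\mathsf P(S_i\le x<Z_i)\,dx,\qquad G(x)=(1+x^\delta)(1+|\log x|).$$
By Fubini's theorem,
$$d_i=\int d\sigma_i,\qquad H_i=\int\omega x^\delta\,\sigma_i(dx),\qquad B_{ij}(c)=\int\Psi_j(c/x)\,\sigma_i(dx).\tag{A.3}$$
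Let $M_\delta$ denote the power mean of order $\delta$ of a probability law, with $M_0$ the geometric mean. Then (3) and (4) read
$$K=d_0\,M_\delta(\sigma_1)/M_\delta(\sigma_0/d_0).\tag{A.4}$$

**Lemma 3.** *The integral of $G$ against $\sigma_i$ outside $[1/T,T]$ tends to $0$ as $T\to\infty$, uniformly in $\varrho$. The functions $d_i$, $H_i$, and $K$ are positive and continuous on $[0,\varrho_0]$. There are numbers $\epsilon_\ell\downarrow0$, independent of $\varrho$, such that*
$$\Big|\frac{\mathsf EV_\ell^\omega}{\ell}-H_0\Big|\le\epsilon_\ell,\qquad\Big|\frac{\mathsf E(W_1^\ell)^\omega}{\ell}-H_1\Big|\le\delta\epsilon_\ell,\qquad d_0\,\mathsf E[\Pi_\ell V_\ell^\delta]\ge H_0-\delta\epsilon_\ell.\tag{A.5}$$

*Proof.* Strict convexity of $p\mapsto\mathsf E\xi_1^p$ and compactness give
$$\sup_{0\le\varrho\le\varrho_0}\mathsf E\xi_1^{\omega-1/2}<1.\tag{A.6}$$
Hence $\mathsf EZ_i^{\delta+1/2}\le C$, by subadditivity or Minkowski's inequality. As $0\le Z_i-S_i\le1$, we get $\int x^{\delta+1/2}d\sigma_i\le C$. The density of $\sigma_i$ is at most $1$, and the first claim follows.

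The variables $S_i$ are almost surely continuous in $\varrho$. So $\int\varphi\,d\sigma_i$ is continuous in $\varrho$ whenever $\varphi(\varrho,x)$ is jointly continuous and $|\varphi|\le CG$. Apply this to $\varphi=1$, and to $\varphi=(\omega x^\delta-1)/\delta$, read as $1+\log x$ at $\delta=0$. It follows that $d_i$ and $(H_i-d_i)/\delta$ are continuous.

Since $\Pi_n\to0$ almost surely, even at $\varrho=0$, the walk $\log\Pi_n$ stays negative with positive probability. Thus $d_0>0$. Also $H_i\ge d_i$. This proves the second claim.

Since $\mathsf E\xi_1^\omega=1$,
$$\begin{aligned}
\mathsf EV_{\ell+1}^\omega-\mathsf EV_\ell^\omega&=\mathsf E(1-V_\ell^\omega)^+=:H_{0,\ell},\\
\mathsf E(W_1^{\ell+1})^\omega-\mathsf E(W_1^\ell)^\omega&=\mathsf E[(1+W_1^\ell)^\omega-(W_1^\ell)^\omega]=:H_{1,\ell}.
\end{aligned}$$
The laws of $W_i^\ell$ increase stochastically to that of $S_i$. Hence $H_{0,\ell}\downarrow H_0$ and $(H_{1,\ell}-1)/\delta\uparrow(H_1-1)/\delta$. All these functions are continuous on $[0,\varrho_0]$, so Dini's theorem makes the convergence uniform. Averaging over $\ell$ gives the first two bounds in (A.5).

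For the third, let $\tilde{\mathsf E}$ refer to i.i.d. observations with density $\xi^\omega g$. Then
$$\lambda_\ell:=\mathsf E[\Pi_\ell V_\ell^\delta]=\tilde{\mathsf E}\max_{0\le s<\ell}\Pi_s^{-\delta}\uparrow\lambda_\infty .$$
Using $(x-x^\omega)^+\le\delta\sqrt x$, we obtain
$$\lambda_\infty-\lambda_\ell\le\sum_{s\ge\ell}\tilde{\mathsf E}(\Pi_s^{-\delta}-1)^+=\sum_{s\ge\ell}\mathsf E(\Pi_s-\Pi_s^\omega)^+\le\delta\sum_{s\ge\ell}\big(\mathsf E\Lambda_1^{1/2}\big)^s .$$

It remains to identify $\lambda_\infty$. We have $V_\ell=\sum_{0\le s<\ell}(1-V_s)^+\Pi_{s,\ell}$. On $\{V_s<1\}$ we also have $V_\ell=W_0^{\ell-s}(\ell)$. Multiplying the first identity by $V_\ell^\delta$ and taking means gives
$$\mathsf EV_\ell^\omega=\sum_{0\le s<\ell}\mathsf E(1-V_s)^+\,\lambda_{\ell-s}.$$
Divide by $\ell$ and let $\ell\to\infty$ to get $H_0=d_0\lambda_\infty$. ∎

The next lemma is a uniform form of Goldie's tail estimates [12]. Let $\mu=\mathsf E[\xi_1^\omega\log\xi_1]$, which is positive and continuous on $[0,\varrho_0]$.

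**Lemma 4.** *For all $y>0$, $y^\omega\mathsf P(Z_j>y)\le C$. As $y\to\infty$, this quantity tends to $H_j/(\omega\mu)$, uniformly in $\varrho\in[0,\varrho_0]$.*

*Proof.* Let $\mathcal R(A)=\sum_{n\ge0}\mathsf E[\Pi_n^\omega;\log\Pi_n\in A]$ be the renewal measure of the tilted walk. Its step law $F_\varrho$ is nonlattice and has mean $\mu$. By (C), $F_\varrho$ is weakly continuous in $\varrho$ and has uniformly exponential tails. The strong Markov property and (A.6) give
$$\mathcal R([x,x+1])\le\mathcal R([-1,1])\le e^{1/2}\sum_{n\ge0}\mathsf E\Pi_n^{\omega-1/2}\le C.$$

Feller's proof of Blackwell's theorem [14, Ch. XI] now applies uniformly. Take $\varrho\to\varrho_*$ and $x\to\infty$. Any vague limit point of $\mathcal R(x+\cdot)$ is translation bounded and invariant under convolution with $F_{\varrho_*}$. By the Choquet–Deny lemma, a bounded continuous function that is invariant under convolution with a nonarithmetic law is constant. So the limit is a multiple of Lebesgue measure.

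The net number of upcrossings of the level $x>0$ is one, that is,
$$\int\big[F_\varrho((-z,\infty))\mathbf 1_{z\le0}-F_\varrho((-\infty,-z])\mathbf 1_{z>0}\big]\,\mathcal R(x+dz)=1.$$
The uniform tail bounds allow passage to the limit, and this identifies the multiple as $1/\mu$. Thus $\mathcal R((x,x+\eta])\to\eta/\mu$ uniformly in $\varrho$, for each $\eta>0$.

Let $p_j$ be the density of $\sigma_j$. Telescoping $\mathsf P(\Pi_nZ_j'>z)$ gives $\mathsf P(Z_j>z)=\sum_{n\ge0}\mathsf E\,p_j(z/\Pi_n)$. Consequently,
$$\int_y^{ye^\eta}z^\delta\,\mathsf P(Z_j>z)\,dz=\int x^\delta\,\mathcal R\big(\log(y/x)+(0,\eta]\big)\,\sigma_j(dx).$$
The right side is bounded, and by Lemma 3 it tends uniformly to $\eta H_j/(\omega\mu)$. Both claims follow from the monotonicity of $\mathsf P(Z_j>z)$, taking $\eta=1$ for the first and $\eta\downarrow0$ for the second. ∎

From now on, all $o(\cdot)$ terms are uniform in $0<\varrho\le\varrho_0$, and $o(\delta)$ means $\delta\cdot o(1)$. Put $\phi_j(c)=\mathsf E(Z_j-c)^+$ and $\Phi=\phi_0/H_0$.

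**Lemma 5.** *As $c\to\infty$,*
$$\begin{aligned}
c\,\mathsf P(xZ_j>c)&=\delta H_j\Phi(c)\,x^\omega\,[1+e_1(x)],\\
\Psi_j(c/x)&=H_j\Phi(c)\,[\omega x^\delta+\delta e_2(x)],\\
B_{ij}(c)&=H_iH_j\Phi(c)\,[1+o(\delta)],\\
\Phi(uc)&=\Phi(c)\,[u^{-\delta}+o(\delta)].
\end{aligned}$$
*Here $|e_1|\le C$, $|e_2|\le CG$, and $e_1,e_2=o(1)$. The convergence is uniform for $x$ and $u$ in compact subsets of $(0,\infty)$.*

*Proof.* Write $\mathsf P(Z_j>y)=Ay^{-\omega}v(y)$ with $A=H_j/(\omega\mu)$. By Lemma 4, $v\le C$ and $v(y)\to1$ uniformly. Integration gives $Ac^{-\delta}=\delta\phi_j(c)[1+o(1)]$. We also have the exact identities
$$\begin{aligned}
\phi_j(c/x)&=\phi_j(c)+Ac^{-\delta}\int_1^xz^{\delta-1}v(c/z)\,dz,\\
\Psi_j(c/x)&=\phi_j(c/x)+Ac^{-\delta}x^\delta v(c/x).
\end{aligned}$$
These facts prove the fourth formula. They also prove the first two, with $\phi_j$ in place of $H_j\Phi$.

Integrating the second formula against $\sigma_i$, with the help of (A.3) and Lemma 3, gives $B_{ij}(c)=\phi_j(c)[H_i+o(\delta)]$. The symmetry $B_{01}=B_{10}$ now yields $\phi_1(c)=H_1\Phi(c)[1+o(\delta)]$. So $\phi_j$ may be replaced by $H_j\Phi$ throughout. ∎

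**Proof of Theorem 1.** The equation in (6) reads
$$\phi_0(c)/\mathsf EZ_0=q\beta d_0/(\omega H_0).$$
Its right side lies in $(0,\beta]$, so it has a unique root $c>0$.

We first check that $c\to\infty$. Suppose that $c\le c_*$ along a sequence. Then $\beta\ge1-c_*\varrho/d_0$ and $\beta\ge\varrho\,\phi_0(c_*)$. Here $\phi_0(c_*)$ is at least its value at $\varrho_0$, which is positive. The first inequality bounds $\varrho^{-1}\log(1/\beta)$ for small $\varrho$, and the second bounds it for the remaining $\varrho$. This contradicts the hypothesis.

Put
$$b_{ij}=(q/\varrho)d_id_j\beta,\qquad c_{ij}=(K/d_0)^{i+j}c,\qquad a_{ij}^*=\frac{\delta b_{ij}}{\omega c_{ij}}=K^{-(i+j)}a_{00}^* .$$
It suffices to show that $a_{ij}\sim a_{ij}^*$. By (6), $\omega H_0^2\Phi(c)=b_{00}$. By (3), $(K/d_0)^\delta=d_0H_1/H_0$. By Lemma 3, $K/d_0$ stays in a compact subset of $(0,\infty)$. Hence Lemma 5 gives, for each fixed $u>0$,
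$$\omega H_iH_j\Phi(uc_{ij})=b_{ij}\,u^{-\delta}\,[1+o(\delta)].\tag{A.7}$$

*Lower bound.* Let $D\in\mathbb D_j$ have $\mathsf{PD}_i(D)\ge\beta$. By (A.1), Lemma 5, and (A.7),
$$c_{ij}\,\mathsf{FAR}(D)\ge b_{ij}-B_{ij}(c_{ij})=b_{ij}\,[\delta/\omega+o(\delta)].$$
Therefore $a_{ij}\ge a_{ij}^*[1+o(1)]$.

*Upper bound.* Fix $n$ and $u<1$, and let $D=D_{ij}(n,uc_{ij})$. Insert the expansions of Lemma 5 into Lemma 2. The terms containing $e_1$ and $e_2$ have means tending to zero. Indeed, $\Pi_\ell\le V_\ell$, and the moments of order $\bar\omega>\omega(\varrho_0)$ of $W_i^\ell$, $\ell\le L$, are bounded in $\varrho$, which gives uniform integrability. Using (A.5) and (A.7), we obtain
$$\begin{aligned}
\mathsf{FAR}(D)&\le a_{ij}^*\,u^{-\omega}\,[1+\epsilon_n'+o(1)],\\
\mathsf{PD}_i(D)&\ge\beta\,u^{-\delta}\,[1-\delta\epsilon_n'-o(\delta)],
\end{aligned}$$
where $\epsilon_n'\to0$ does not depend on $\varrho$ or $u$.

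Since $u^{-\delta}\ge1+\delta\log(1/u)$ and $\delta$ is bounded, a sufficiently large $n$ makes $\mathsf{PD}_i(D)\ge\beta$ eventually. Choosing first $u$ close to $1$ and then $n$ large proves all the assertions. ∎

**Proof of Theorem 2.** (i) Let $\varrho>0$. Since $a_{01}\le a_{00}$, Theorem 1 gives $K\ge1$.

For the upper bound we use Garsia's stopping argument [15]. Let $\tau$ be the first $n\ge0$ with $\sum_{t=0}^n\Pi_t>y$, so that $\{\tau<\infty\}=\{Z_1>y\}$. On this event, $Z_1-y\le\Pi_\tau Z_1(\tau)$ and $\Pi_\tau Z_0(\tau)\le Z_0$. Hence, for every $z>0$,
$$d_0\phi_1(y)\le\mathsf EZ_0\cdot\mathsf E[\Pi_\tau;\tau<\infty]\le\mathsf E[Z_0;Z_1>y]\le\phi_0(z)+z\,\mathsf P(Z_1>y).$$
Take $z=(H_0/H_1)^{1/\omega}y$ and let $y\to\infty$. Lemma 4 gives $d_0\le\omega(H_0/H_1)^{1/\omega}$, that is, $K^\delta\le\omega^\omega$. The bounds at $\varrho=0$ follow by continuity.

For sharpness, take $\varrho=0$ and let $g$ be uniform on $(0,1)$. Choose a bounded density $f$ that satisfies (C), vanishes on $(0,\varepsilon)$, and is at least $1+\varepsilon$ elsewhere. This is possible because $(1+\varepsilon)(1-\varepsilon)<1$. Then $d_0=\varepsilon$, and $\sigma_0/d_0$ is uniform on $(0,1)$, with geometric mean $1/e$.

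The measure $\sigma_1$ is the law of $S_1+U$, where $U$ is independent and uniform on $(0,1)$. Let $J$ be the number of observations before the first zero of $\Lambda_n$. Then
$$\varepsilon(S_1+U)\ge(1+\varepsilon)^{J+U}-1 .$$
As $\varepsilon\to0$, the variable $\varepsilon(J+U)$ has density at most $1$ and converges in law to a standard exponential. By (A.4) and Fatou's lemma,
$$\liminf_{\varepsilon\to0}\log K(0)\ge1+\int_0^\infty e^{-x}\log(e^x-1)\,dx=1 .$$

(ii) We may write $\Pi_n=X(n\theta^2)$, where $X(t)=e^{w(t)-\omega t/2}$ and $w$ is a standard Brownian motion. Here $\mu=\omega\theta^2/2$. We evaluate the three factors in (A.4).

Let $\tau$ be the first passage time of $\Pi_n$ above $y\ge1$. The tilted walk has positive drift, so $\mathsf E[\Pi_\tau^\omega;\tau<\infty]=1$. The normal law has increasing failure rate. So, given $\tau<\infty$, the ratio $\Pi_\tau/y$ is stochastically smaller than $\xi_1$ conditioned on $\xi_1>1$. Therefore
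$$1\big/\mathsf E[\xi_1^\omega\mid\xi_1>1]\le y^\omega\,\mathsf P(Z_0>y)\le1 .$$
The left side tends to $1$ as $\theta\to0$, and Lemma 4 gives $H_0\sim\omega\mu$. Since $d_0\le H_0\le\omega d_0$, the mass $d_0$ has order $\theta^2$.

The measure $\sigma_0$ is supported on $(0,1)$ and has density at most $\mathsf P(\xi_1\le x)$. The Gaussian tail bound gives $\int_0^{1-\eta}(1+|\log x|)\,d\sigma_0=o(\theta^2)$ for each $\eta>0$. Thus $\sigma_0/d_0$ concentrates at $1$, and $M_\delta(\sigma_0/d_0)\to1$. By (A.3), $d_0\sim H_0/\omega\sim\omega\theta^2/2$.

Finally, $\theta^2(S_1+U)\to\int_0^\infty X(t)\,dt$ almost surely. For $\theta\le1$,
$$\tfrac12\inf_{[0,1]}X\le\theta^2(S_1+U)\le2\sum_{k\ge0}\sup_{[k,k+1]}X .$$
The left side has an integrable logarithm, and the right side has all moments of order less than $\omega$. So the power means of order $\delta$ converge, including the case $\delta=0$.

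By Dufresne's identity [16], $\int_0^\infty X(t)\,dt$ has the law of $2/\zeta$, where $\zeta$ is gamma distributed with shape $\omega$ and unit scale. Thus (A.4) tends to $\omega M_\delta(1/\zeta)$. Since $\mathsf E\zeta^{-\delta}=1/\Gamma(\omega)$, and $\mathsf E\log\zeta=-\gamma_{\rm E}$ when $\omega=1$, this proves (7). ∎
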